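# Penalized Quantile Regression and Minimax Estimation of Time-Invariant Effects in Short Panels

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether the ℓ₁ penalty on individual effects in panel quantile regression is optimal for any problem. We study the correlated effects estimator of Harding and Lamarche, fitted one quantile at a time, with the number of periods $T$ fixed. At the median, suppose that an individual's composite errors have a smooth, symmetric and exchangeable density. Suppose also that it is at least $1-\varepsilon$ times an i.i.d. density whose marginal is bounded below at its median, zero. Over this class the estimator of time-invariant effects is asymptotically minimax among all estimators, with a tuning parameter that solves a binomial equation in $T$ and $\varepsilon$. For $T\ge3$, no even convex penalty outside the ℓ₁ family is minimax. At any quantile, if errors are conditionally i.i.d. except for an order $\sqrt N$ of unrestricted individuals, an asymmetric ℓ₁ penalty is asymptotically minimax for one-sided error probabilities. For a single group without time-varying regressors, a version of this result is exact in finite samples.

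JEL: C13, C21, C23

Keywords: Shrinkage, Panel Data, Quantile Regression, Minimax Estimation

## 1. Introduction

Household panels typically follow thousands of individuals for a few periods, and many variables of interest, such as race and education, do not change over the sample. Harding and Lamarche (2017) estimate the effects of such variables by a quantile regression with correlated effects and an ℓ₁ penalty on the remaining individual effects. Their theory concerns the slopes on time-varying regressors as $T$ grows, and compares members of the ℓ₁ family with one another. This paper asks whether another penalty, or another estimator altogether, could estimate the time-invariant effects better in a short panel.

The penalty was introduced by Koenker (2004). Lamarche (2010) studies the choice of its tuning parameter, and Lamarche and Parker (2023) study inference. Chiang and Wu (2026) and Arellano, Higgins and Weidner (2026) derive the bias of the unpenalized estimator. Chetverikov, Larsen and Palmer (2016) and Melly and Pons (2025) estimate time-invariant effects in two steps, and the latter obtain efficiency within a GMM class. All of these analyses let $T$ diverge. Khan and Tamer (2026) estimate slopes with $T$ fixed under stationarity, but absorb time-invariant regressors into a nuisance term. To our knowledge, no fixed-$T$ optimality result is available for the penalized estimator.

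We show that the estimator solves a minimax problem exactly. The problem is to estimate time-invariant effects at the median when an individual's errors are symmetric and exchangeable, and their joint law contains an i.i.d. component of weight $1-\varepsilon$. This does not require the effects to be sparse. The Gaussian random effects model qualifies, with $\varepsilon$ equal to the quasi-demeaning coefficient of generalized least squares. The minimax tuning parameter does not involve the error density. For $T\ge 3$, every even convex penalty outside the ℓ₁ family is strictly worse. Two further results drop symmetry and cover all quantiles. One allows an order $\sqrt N$ of individuals to violate the model arbitrarily, and the other treats a single group in finite samples.

Our tools come from robust statistics. We adapt the least favorable constructions of Huber (1964, 1965, 1968) and use the shrinking neighborhoods of Rieder (1980, 1994) and Bickel (1984). It is known that an ℓ₁ penalty on shift parameters truncates a score (She and Owen (2011), Lee, MacEachern and Jung (2012)). The closest result for grouped data is that of Duan and Wang (2023), who show that an unsquared penalty across learning tasks is optimal up to constants and logarithmic factors. For the panel quantile problem we obtain the exact risk, the exact tuning parameter and the uniqueness of the penalty, with $T$ fixed.

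Section 2 describes the models and estimators. Section 3 states the results, Section 4 evaluates them numerically, and Section 5 concludes. Proofs are in the Appendix.

## 2. Models and Estimators

For $i=1,\dots,N$ and $t=1,\dots,T$, with $T\ge2$ fixed, let

$$y_{it}=x_{it}'\beta+w_i'\delta+b_i'\gamma+v_{it},\qquad v_{it}=a_i+u_{it}.\tag{2.1}$$

Here $w_i$ contains the time-invariant regressors. The vector $b_i$ has fixed dimension and contains an intercept and the correlated effects terms. We require that the time average satisfy $\bar x_i=\Pi b_i$ for some matrix $\Pi$. This holds for the specifications of Mundlak (1978) and Chamberlain (1982), and for additive B-splines. Then

$$y_{it}=\tilde x_{it}'\beta+z_i'\theta+v_{it},$$

where $\tilde x_{it}=x_{it}-\bar x_i$, $z_i=(w_i',b_i')'$ and $\theta=(\delta',(\gamma+\Pi'\beta)')'$. We state results for $\theta$, of which $\delta$ is a subvector.

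Let $X_i$ collect the regressors of individual $i$, and write $v_i=(v_{i1},\dots,v_{iT})'$ and $Q=\mathbb E z_iz_i'$. The asymptotic results assume i.i.d. individuals and bounded regressors of full rank (Assumption 1 in the Appendix).

For $\varepsilon\in(0,1)$ and $f_0>0$, let $\mathcal P(\varepsilon,f_0)$ be the class of conditional densities $p(v|X)$ with three properties:

1. $p(v|X)$ is unchanged by permutations of $v$ and by $v\mapsto-v$.
2. It has a weak gradient in $v$ with $\mathbb E\int\|\nabla p(v|X)\|\,dv<\infty$.
3. For some density $f(\cdot|X)$ with median zero, continuous at zero, and with $f(0|X)\ge f_0$,

$$p(v|X)\ge(1-\varepsilon)\prod_{t=1}^Tf(v_t|X).\tag{2.2}$$

The scale and shape of the errors may depend on $X_i$. Exchangeability excludes heteroskedasticity across the periods of one individual.

In the following examples, $(a_i,u_i)$ is independent of $X_i$. The $u_{it}$ are i.i.d. with an even, absolutely continuous density $f$ satisfying $\int|f'|<\infty$ and $f(0)\ge f_0$. The effect $a_i$ is symmetric and independent of $u_i$.

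**Example 1.** If $\Pr(a_i=0)\ge1-\varepsilon$, the model belongs to $\mathcal P(\varepsilon,f_0)$.

**Example 2.** Let $a_i$ have any symmetric law, and suppose $(\log f)''\ge-M$. This holds for normal, logistic and Student errors. By symmetry and the arithmetic–geometric mean inequality,

$$p(v)\ge\mathbb E\prod_t\sqrt{f(v_t-a_i)f(v_t+a_i)}\ge\mathbb E\big[e^{-TMa_i^2/2}\big]\prod_tf(v_t).$$

So (2.2) holds with $1-\varepsilon=\mathbb Ee^{-TMa_i^2/2}$, even if no effect is zero.

**Example 3.** For Gaussian $a_i$ and $u_{it}$, Example 2 gives

$$\varepsilon=1-\sigma_u/\sqrt{\sigma_u^2+T\sigma_a^2}.$$

This is the fraction of the individual mean that random effects GLS subtracts.

### 2.1. Estimation procedures

Let $\rho_\tau(u)=u(\tau-I(u\le0))$. For a convex penalty $\phi$, the estimator solves

$$\min_{\beta,\theta,a}\ \sum_{i=1}^N\Big\{\sum_{t=1}^T\rho_\tau(y_{it}-\tilde x_{it}'\beta-z_i'\theta-a_i)+\phi(a_i)\Big\}.\tag{2.3}$$

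The choice $\phi(a)=\lambda|a|$ gives the single-quantile estimator of Harding and Lamarche, which we write $\hat\theta(\lambda)$. We also use

$$\phi(a)=\lambda_+a^++\lambda_-a^-,\qquad\lambda_\pm\ge0,\tag{2.4}$$

where $a^\pm=\max(\pm a,0)$. The problem remains a linear program.

Concentrating out $a_i$ leaves the loss

$$R(v)=\min_a\Big\{\sum_t\rho_\tau(v_t-a)+\phi(a)\Big\}.$$

A change in $\theta$ moves all of an individual's residuals together. The relevant score is therefore $S(v)$, the right derivative of $s\mapsto R(v+s\mathbf 1)$ at zero. Define

$$K(v)=\#\{t:v_t\le0\},\qquad W(v)=\tau T-K(v),\qquad[w]_l^u=\min(\max(w,l),u).$$

Lemma 1 shows that under (2.4), almost everywhere,

$$S(v)=\psi(W(v)),\qquad\psi(w)=[w]_{-\lambda_-}^{\lambda_+}.\tag{2.5}$$

Thus each individual contributes a truncated sign count. We write $\psi_\lambda$ when $\lambda_+=\lambda_-=\lambda$, and $W_0=\tau T-B$ with $B\sim\text{Bin}(T,\tau)$.

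### 2.2. Selection of the tuning parameter

Let $\tau=1/2$. Define $\lambda_\varepsilon$ as the unique root in $(0,T/2)$ of

$$\mathbb E(|W_0|-\lambda)^+=\frac{\varepsilon}{1-\varepsilon}\,\lambda,\tag{2.6}$$

and put

$$\kappa_\varepsilon=(1-\varepsilon)\,\mathbb E[W_0\psi_{\lambda_\varepsilon}(W_0)]=(1-\varepsilon)\,\mathbb E\psi_{\lambda_\varepsilon}(W_0)^2+\varepsilon\lambda_\varepsilon^2.\tag{2.7}$$

The second equality follows from (2.6).

Let $\lambda_0$ be the smallest positive value of $|W_0|$, which is $1/2$ for odd $T$ and $1$ for even $T$. All $\lambda\in(0,\lambda_0]$ give proportional scores (2.5), and hence the same limit law for $\hat\theta(\lambda)$ on $\mathcal P(\varepsilon,f_0)$.

When $\varepsilon$ is unknown, one can minimize an estimated variance, in the manner of Jaeckel (1971) and Lamarche (2010). Fix a contrast $c\ne0$. Take the first $n$ individuals, where $n\to\infty$ and $n/N\to0$. Compute their pooled median regression residuals $\hat v_i$. With $h=n^{-1/4}$, set

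$$\hat H_\lambda=\frac1{2nh}\sum_{i\le n}\{\psi_\lambda(W(\hat v_i+h\mathbf 1))-\psi_\lambda(W(\hat v_i-h\mathbf 1))\}z_iz_i',$$

$$\hat\Omega_\lambda=\frac1n\sum_{i\le n}\psi_\lambda(W(\hat v_i))^2z_iz_i'.$$

Let $\hat\lambda$ minimize $c'\hat H_\lambda^{-1}\hat\Omega_\lambda\hat H_\lambda^{-1}c$ over $[\lambda_0,T/2]$. The estimator $\hat\theta(\hat\lambda)$ uses all $N$ individuals.

## 3. Minimax Risk

### 3.1. The median

Define $V_\varepsilon=Q^{-1}/(16f_0^2\kappa_\varepsilon)$. A loss function is bowl-shaped if it is nonnegative and its sublevel sets are convex and symmetric about zero.

**THEOREM 1.** *Let $\tau=1/2$, let $T\ge2$ be fixed, and let Assumption 1 hold.*

*(a) For every $p\in\mathcal P(\varepsilon,f_0)$, $\sqrt N(\hat\theta(\lambda_\varepsilon)-\theta)$ is asymptotically normal with mean zero and covariance matrix at most $V_\varepsilon$.*

*(b) With $R$ computed from the penalty $\lambda_\varepsilon|a|$, the function*

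$$p^*(v)=(1-\varepsilon)f_0^T\exp\{-4f_0R(v)\}$$

*is a density in $\mathcal P(\varepsilon,f_0)$. Under $p^*$, every estimator sequence $\tilde\theta$ and every bowl-shaped loss $\ell$ satisfy*

$$\liminf_{N\to\infty}\ \sup_\theta\ \mathbb E\,\ell\big(\sqrt N(\tilde\theta-\theta)\big)\ge\mathbb E\,\ell\big(\mathcal N(0,V_\varepsilon)\big).$$

One value of $\lambda$ is therefore minimax for all time-invariant effects at once, whatever the value of $f_0$. The penalized estimator is the maximum likelihood estimator under the least favorable law $p^*$. As in Huber (1964), the worst case over $p$ is taken after the limit in $N$.

Equation (2.6) also determines how $\lambda$ should vary with $T$. For fixed $\varepsilon$, the central limit theorem gives $\lambda_\varepsilon\sim k_\varepsilon\sqrt T/2$, where $k_\varepsilon$ is Huber's constant for the contaminated normal. This is the order used by Koenker (2004). In Example 3, however, $\varepsilon\to1$ as $T\to\infty$. By (2.6),

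$$(1-\varepsilon)\mathbb E|W_0|\le\lambda_\varepsilon\le(1-\varepsilon)\mathbb E|W_0|/\varepsilon,$$

so $\lambda_\varepsilon\to\sigma_u/(\sigma_a\sqrt{2\pi})$ and the penalty stays bounded.

The class $\mathcal P(\varepsilon,f_0)$ is larger than the class of random effects models. The next result rules out all other even convex penalties using random effects models alone.

**THEOREM 2.** *Let $\tau=1/2$, let $T\ge3$ be fixed, and let Assumption 1 hold. Let $\phi\not\equiv0$ be finite, even and convex, with $\phi(0)=0$. In Example 1, take $f(u)=f_0e^{-2f_0|u|}$ and let $a_i$ equal $0,\mu,-\mu$ with probabilities $1-\varepsilon,\varepsilon/2,\varepsilon/2$. Then the estimator (2.3) of $\theta$ has asymptotic covariance $\sigma^2_\phi(\mu)Q^{-1}$, where*

$$\lim_{\mu\to\infty}\sigma^2_\phi(\mu)\ge\frac1{16f_0^2\kappa_\varepsilon}.$$

*Equality holds if and only if $\phi(a)=\lambda|a|$ with $\max(\lambda,\lambda_0)=\max(\lambda_\varepsilon,\lambda_0)$.*

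For a given contrast, the bound can be attained without knowing $\varepsilon$.

**COROLLARY 1.** *Under the conditions of Theorem 1, for all $\varepsilon$, $f_0$ and $p\in\mathcal P(\varepsilon,f_0)$, $\sqrt Nc'(\hat\theta(\hat\lambda)-\theta)$ is asymptotically normal with mean zero. Its asymptotic variance is the smallest among fixed $\lambda\in[\lambda_0,T/2]$, and is at most $c'V_\varepsilon c$.*

### 3.2. Other quantiles and endogenous effects

Adding a linear function of $w_i$ to the effects shifts $\hat\delta(\lambda)$ equally for every $\lambda$. Comparisons along the shrinkage path therefore cannot exclude endogeneity. We now allow a limited amount of it, at any $\tau\in(0,1)$.

Given $X_i$, let the $u_{it}$ be i.i.d. with $\tau$-quantile zero. Their density $f(\cdot|X_i)$ is absolutely continuous, with $f(0|X_i)\ge f_0$ and $\mathbb E\int|f'(u|X_i)|\,du<\infty$. Since it may depend on $X_i$, the parameter $\theta$ may vary with $\tau$. The joint law of $(X_i,u_i,v_i)$ may depend on $N$ through $v_i$, which is restricted only by

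$$\mathbb E\big[\Pr(v_i\ne u_i\mid X_i)^2\big]\le r^2/N.\tag{3.1}$$

The exceptional individuals may have arbitrary endogenous effects, or depart from the model in any other way.

Normalize $c'Q^{-1}c=1$. For an estimator $\tilde\vartheta$ of $c'\theta$ and $d>0$, define

$$e_d(\tilde\vartheta)=\sup_f\limsup_{N\to\infty}\sup\ \max_\pm\ \Pr\big\{\pm\sqrt N(\tilde\vartheta-c'\theta)>d\big\}.$$

The inner supremum is over $(\beta,\theta)$ and all laws satisfying (3.1). Let $\Phi$ be the standard normal distribution function.

**THEOREM 3.** *In the model just described, let $T\ge2$ be fixed and let Assumption 1 hold. Put $k=f_0/(\tau(1-\tau))$ and $m=r/(kd)$, and suppose $0<m<\mathbb EW_0^+$. Define $\lambda_\pm>0$ by*

$$\mathbb E(W_0-\lambda_+)^+=\mathbb E(-W_0-\lambda_-)^+=m,\tag{3.2}$$

*and let $\omega^2=\mathbb E\psi(W_0)^2$. The estimator $\hat\theta$ with penalty (2.4) satisfies*

$$e_d(c'\hat\theta)=\inf_{\tilde\vartheta}e_d(\tilde\vartheta)=\Phi(-kd\omega),$$

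*where the infimum is over all estimator sequences.*

To obtain error probability $\alpha<1/2$, choose $m$ so that $m/\omega=r/\Phi^{-1}(1-\alpha)$. The penalty then depends only on $T$, $\tau$, $r$ and $\alpha$. At the median it is the ordinary ℓ₁ penalty.

The asymmetry matters away from the median. Suppose $\tau T\le\lambda<(1-\tau)T$. Then only the lower tail of $W_0$ is truncated, so $\mathbb E\psi_\lambda(W_0)>0$. The symmetric penalty is then inconsistent for $\theta$ even when all effects are zero. Equation (3.2) restores $\mathbb E\psi(W_0)=0$.

### 3.3. Finite samples

Without time-varying regressors, and with $z_i$ a set of group indicators, problem (2.3) separates across groups. Consider one group, $y_{it}=\theta+v_{it}$.

Fix $d>0$ and $0<\tau_0<\tau<\tau_1<1$. Assume that the $v_i$ are independent. Assume also that the law of each is at least $1-\varepsilon$ times the law of a vector with independent coordinates $u_{it}$ satisfying

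$$\Pr(u_{it}\le-d)\le\tau_0,\qquad\Pr(u_{it}\le0)=\tau,\qquad\Pr(u_{it}\le d)\ge\tau_1.\tag{3.3}$$

These laws may differ across both $i$ and $t$.

Let $B_j\sim\text{Bin}(T,\tau_j)$ and $\varrho=\tau_1(1-\tau_0)/(\tau_0(1-\tau_1))$. Define $L$ and $U$ by

$$\mathbb E(\varrho^{B_0-U}-1)^+=\mathbb E(\varrho^{L-B_1}-1)^+=\frac\varepsilon{1-\varepsilon}.\tag{3.4}$$

Let $\Sigma_0$ be a sum of $N$ independent variables, each distributed as $[B_0]_L^U$ with probability $1-\varepsilon$ and equal to $U$ otherwise. Define $\Sigma_1$ in the same way from $[B_1]_L^U$ and $L$. Choose $\tau^*\in[L/T,U/T]$ and $\pi\in[0,1]$ so that

$$\Pr(\Sigma_0>NT\tau^*)+\pi\Pr(\Sigma_0=NT\tau^*)=\Pr(\Sigma_1<NT\tau^*)+(1-\pi)\Pr(\Sigma_1=NT\tau^*).$$

Call the common value $\alpha_N$.

**THEOREM 4.** *In this one-group model, suppose that the total variation distance between $B_0$ and $B_1$ exceeds $\varepsilon/(1-\varepsilon)>0$. Solve (2.3) at quantile $\tau^*$, with $\lambda_+=T\tau^*-L$ and $\lambda_-=U-T\tau^*$. Let $\hat\theta$ be the lower endpoint of the interval of solutions with probability $\pi$, and the upper endpoint otherwise, allowing infinite endpoints. For every $N$, $\hat\theta$ minimizes*

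$$\sup\ \max\big\{\Pr(\tilde\theta\le\theta-d),\ \Pr(\tilde\theta>\theta+d)\big\}$$

*over all estimators $\tilde\theta$, where the supremum is over the model. The minimum is $\alpha_N$.*

If $\tau_0+\tau_1=1$, symmetry gives $\tau^*=\pi=1/2$. The solution is then the penalized median regression with $\lambda=U-T/2$, which does not depend on $N$.

## 4. Numerical Comparison

The proofs of Theorems 1 and 2 give the worst case of every $\lambda\in(0,T/2]$ over $\mathcal P(\varepsilon,f_0)$. The asymptotic covariance is at most

$$\frac{(1-\varepsilon)\mathbb E\psi_\lambda(W_0)^2+\varepsilon\lambda^2}{\{4f_0(1-\varepsilon)\mathbb E[W_0\psi_\lambda(W_0)]\}^2}\,Q^{-1},\tag{4.1}$$

and the models of Theorem 2 approach this bound. Table 4.1 evaluates it at $T=12$, the panel length in Harding and Lamarche's application. The entries are computed from binomial probabilities.

| $\varepsilon$ | $\lambda_\varepsilon$ | Small penalty ($\lambda\le1$) | Pooled ($\lambda=6$) |
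|---|---|---|---|
| 0.01 | 3.31 | 1.22 | 1.07 |
| 0.05 | 2.43 | 1.14 | 1.38 |
| 0.10 | 1.94 | 1.09 | 1.76 |
| 0.25 | 1.34 | 1.02 | 2.81 |
| 0.50 | 0.76 | 1.00 | 4.47 |

TABLE 4.1. *Minimax tuning parameter at the median, and worst-case variances relative to $V_\varepsilon$.*

Pooling becomes costly quickly as $\varepsilon$ grows. A small penalty loses little, and it is itself minimax once $\lambda_\varepsilon\le1$.

## 5. Conclusions

Over the classes studied here, the ℓ₁ penalty is the minimax way to estimate time-invariant effects in a short panel. Its tuning parameter measures how far an individual's errors may depart from independence, and it can be computed from a binomial distribution. Away from the median, positive and negative effects should in general be penalized differently.

The results concern one quantile at a time and a fixed number of correlated effects terms. The regression results do not cover slopes $\beta$ that vary with the quantile, and we make no optimality claim for $\hat\beta$. The lower bounds over all estimators use classes larger than the additive model with independent effects. Within that smaller model we have compared penalties only.

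## Appendix A. Technical Appendix

### A.1. Assumptions and auxiliary lemmas

**ASSUMPTION 1.** *The pairs $(X_i,v_i)$ are i.i.d. The regressors are bounded and their law does not depend on $N$. The matrices $Q$ and $\mathbb E\sum_t\tilde x_{it}\tilde x_{it}'$ are positive definite.*

**LEMMA 1.** *Let $\phi\ge0$ be finite and convex, with $\phi(0)=0$.*

*(a) $R$ is convex, Lipschitz, permutation invariant and submodular.*

*(b) $S(v)\in\partial\phi(\hat a)$ for every $\hat a$ attaining $R(v)$. If no $v_t$ is zero, $S(v)$ lies between $0$ and $W(v)$.*

*(c) Under (2.4), $s\mapsto R(v+s\mathbf 1)$ has derivative $\psi(W(v+s\mathbf 1))$ at all but finitely many $s$.*

*Proof.* (a) The first three properties are preserved under minimization over $a$. For the last, let $F(v,a)$ denote the minimand. It is submodular because $\rho_\tau$ is convex. If $a,a'$ are minimizers for $v,v'$, then

$$R(v\vee v')+R(v\wedge v')\le F(v\vee v',a\vee a')+F(v\wedge v',a\wedge a')\le R(v)+R(v').$$

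(b) Put $C(s)=\sum_t\rho_\tau(v_t+s)$. Its derivative is $W(v+s\mathbf 1)$ away from finitely many kinks, and

$$R(v+s\mathbf 1)=\min_a\{C(s-a)+\phi(a)\}.\tag{A.1}$$

Both $C(-\hat a)+\phi(\hat a+s)$ and $C(s-\hat a)+\phi(\hat a)$ are at least $R(v+s\mathbf 1)\ge R(v)+sS(v)$, with equality at $s=0$. Hence $S(v)\in\partial\phi(\hat a)\cap\partial C(-\hat a)$. If $S(v)>0$, then $\hat a\ge0$, so $S(v)\le C'(0)=W(v)$. The negative case is symmetric.

(c) Choose $s_-\le s_+$ with $\pm\lambda_\pm\in\partial C(s_\pm)$, taking $s_\pm=\pm\infty$ if there is no such point. The first-order condition in (A.1) holds at $s-a=[s]_{s_-}^{s_+}$. Thus $R(v+s\mathbf 1)=C(s)$ on $[s_-,s_+]$, and it continues linearly with slopes $-\lambda_-$ and $\lambda_+$. □

Let $G_i$ be the matrix with rows $(\tilde x_{it}',z_i')$. The localized objective is

$$Z_N(h)=\sum_i\{R(v_i-G_ih/\sqrt N)-R(v_i)\}.$$

**LEMMA 2.** *Let $\phi$ be as in Lemma 1 and let Assumption 1 hold. Let $p(v|X)$ be a fixed exchangeable density with $\mathbb E\int\|\nabla p\|<\infty$. Then*

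$$D(X)=\frac d{ds}\mathbb E[S(v+s\mathbf 1)\mid X]\Big|_{s=0}$$

*exists. Suppose that $D(X)>0$ and $\mathbb E[S(v)|X]=0$, and put $H=\mathbb E[D(X)zz']$. Then, uniformly on compact sets,*

$$Z_N(h)=-h'\xi_N+\tfrac12h'\Gamma h+o_p(1),\tag{A.2}$$

*where $\xi_N=N^{-1/2}\sum_iG_i'\nabla R(v_i)=O_p(1)$ and $\Gamma$ is positive definite and block diagonal, with $\theta$-block $H$. Moreover,*

$$\sqrt N(\hat\theta-\theta)=H^{-1}N^{-1/2}\sum_iz_iS(v_i)+o_p(1).\tag{A.3}$$

*Proof.* The function $\eta\mapsto\mathbb E[R(v+\eta)-R(v)|X]$ on $\mathbb R^T$ has gradient $\int\nabla R(v)p(v-\eta|X)\,dv$. Since $\nabla R$ is bounded and $\nabla p$ is integrable, the function is twice continuously differentiable. Its Hessian is bounded by a multiple of $\int\|\nabla p\|$.

By exchangeability, the gradient at zero is $\mathbf 1\,\mathbb E[S|X]/T=0$. The Hessian at zero is permutation invariant, so it has the form

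$$A(X)\Big(I-\frac{\mathbf{11}'}T\Big)+\frac{D(X)}T\,\frac{\mathbf{11}'}T$$

for a scalar $A(X)$. Submodularity makes its off-diagonal entries nonpositive, so $A(X)\ge D(X)/T>0$. Since $\sum_t\tilde x_{it}=0$, dominated convergence gives $\mathbb EZ_N(h)\to h'\Gamma h/2$, with

$$\Gamma=\text{diag}\Big(\mathbb E\Big[A(X)\sum_t\tilde x_t\tilde x_t'\Big],\ H\Big).$$

The variance of $Z_N(h)+h'\xi_N$ is at most

$$\mathbb E\big[\sqrt N\{R(v-Gh/\sqrt N)-R(v)\}+h'G'\nabla R(v)\big]^2.$$

This tends to zero because $R$ is Lipschitz and differentiable almost everywhere. So (A.2) holds pointwise. Pointwise convergence in probability of convex functions to a finite limit is uniform on compact sets (Pollard (1991)). Convexity of $Z_N$ then places all its minimizers within $o_p(1)$ of $\Gamma^{-1}\xi_N$, which gives (A.3). □

We use two further facts. First, let $u$ have i.i.d. coordinates with distribution function $F$, where $F(0)=\tau$ and $F'(0)=f(0)$. Then $K(u+s\mathbf 1)\sim\text{Bin}(T,F(-s))$, and differentiating the binomial probabilities gives

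$$\frac d{ds}\mathbb E\,\psi(W(u+s\mathbf 1))\Big|_{s=0}=\frac{f(0)}{\tau(1-\tau)}\,\mathbb E[W_0\psi(W_0)].\tag{A.4}$$

Second, if $D(X)\ge D_0>0$, every eigenvalue of $Q^{-1/2}HQ^{-1/2}$ is at least $D_0$. Therefore

$$H^{-1}QH^{-1}\preceq Q^{-1}/D_0^2.\tag{A.5}$$

### A.2. Proofs of the main results

*Proof of Theorem 1.* (a) Take any $\lambda\in(0,T/2]$. Symmetry gives $\mathbb E[S|X]=0$. For $s>0$, the function $S(v+s\mathbf 1)-S(v)$ is nonnegative. Integrating it against (2.2) and using (A.4),

$$D(X)\ge4f_0(1-\varepsilon)\,\mathbb E[W_0\psi_\lambda(W_0)]>0.$$

Integrating the nonnegative function $\lambda^2-S^2$ against (2.2),

$$\mathbb E[S^2|X]\le(1-\varepsilon)\,\mathbb E\psi_\lambda(W_0)^2+\varepsilon\lambda^2.$$

By Lemma 2, the estimator is asymptotically normal with covariance $H^{-1}\mathbb E[S^2zz']H^{-1}$. By (A.5) this is at most (4.1). At $\lambda=\lambda_\varepsilon$, (2.7) shows that (4.1) equals $V_\varepsilon$.

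(b) Write $\lambda=\lambda_\varepsilon$, and let $p_0(v)=f_0^T\exp\{-4f_0\sum_t\rho_{1/2}(v_t)\}$. This is a product of Laplace densities with value $f_0$ at zero. Since $R(v)\le\sum_t\rho_{1/2}(v_t)$, we have $p^*\ge(1-\varepsilon)p_0$.

To find the mass of $p^*$, fix a line $\{v+s\mathbf 1\}$ and put $q(s)=p_0(v+s\mathbf 1)$, so that $q'=-4f_0Wq$. The points $s_\pm$ in the proof of Lemma 1(c) are finite because $\lambda<T/2$. Between them, $|W|\le\lambda$ and $p^*=(1-\varepsilon)q$. Beyond $s_+$, we have $W\ge\lambda$, $S=\lambda$ and

$$\int_{s_+}^\infty\frac{p^*(v+s\mathbf 1)}{1-\varepsilon}\,ds=\frac{q(s_+)}{4f_0\lambda}=\int_{s_+}^\infty\frac W\lambda\,q\,ds.$$

The other tail is symmetric. Integrating over lines, for any bounded $g$,

$$\int g(S)\,p^*\,dv=(1-\varepsilon)\,\mathbb E\big[g(\psi_\lambda(W_0))\max(1,|W_0|/\lambda)\big].\tag{A.6}$$

With $g=1$, the right side equals one by (2.6). The density $p^*$ is even and exchangeable, and $\nabla p^*=-4f_0p^*\nabla R$ is integrable. Hence $p^*\in\mathcal P(\varepsilon,f_0)$.

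Now treat $\beta$ and $p^*$ as known. Since $\log p^*$ is Lipschitz and $z$ is bounded, dominated convergence shows that the model is differentiable in quadratic mean in $\theta$, with score $4f_0S(v)z$. By (A.6) with $g(s)=s^2$, its information matrix is $16f_0^2\kappa_\varepsilon Q=V_\varepsilon^{-1}$.

In such a model, the local asymptotic maximum risk of any estimator under a bowl-shaped loss is at least the risk of a centered normal vector with the inverse information as covariance (van der Vaart (1998), Theorem 8.11). This proves (b). □

*Proof of Theorem 2.* Write $\mathbb E_0$ for expectation under $p_0$, and let $\Lambda=\min(\phi'(\infty),T/2)>0$. The limiting slopes of the infimal convolution (A.1) are $\pm\Lambda$. So $|S|\le\Lambda$, and $S(v+s\mathbf 1)\to\pm\Lambda$ as $s\to\pm\infty$.

Differentiating the Laplace density gives $D=4f_0\mathbb E[S(u+a\mathbf 1)W(u)]$. Each value of $a$ contributes a nonnegative amount, being the derivative of a monotone function. By Lemma 1(b), $\mathbb E_0[SW]\ge\mathbb E_0S^2>0$, so $D>0$. Symmetry centers $S$, and Lemma 2 gives $\sigma_\phi^2(\mu)=\mathbb ES^2/D^2$. Since $\mathbb E_0W=0$, dominated convergence gives

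$$\lim_{\mu\to\infty}\sigma_\phi^2(\mu)=\frac{(1-\varepsilon)\mathbb E_0S^2+\varepsilon\Lambda^2}{\{4f_0(1-\varepsilon)\mathbb E_0[SW]\}^2}.$$

Write $\psi=\psi_{\lambda_\varepsilon}(W)$. Using $|S|\le\Lambda$ and (2.6), and then the Cauchy–Schwarz inequality and (2.7),

$$(1-\varepsilon)\mathbb E_0[SW]\le(1-\varepsilon)\mathbb E_0[S\psi]+\varepsilon\Lambda\lambda_\varepsilon\le\big\{(1-\varepsilon)\mathbb E_0S^2+\varepsilon\Lambda^2\big\}^{1/2}\kappa_\varepsilon^{1/2}.$$

This proves the bound.

Equality forces $S=(\Lambda/\lambda_\varepsilon)\psi$ almost everywhere. Then $S(v)=\Lambda$ for almost every $v\in(0,\eta)^T$, and such $v$ have a minimizer $\hat a\in[0,\eta]$. By Lemma 1(b), the right derivative of $\phi$ at $\eta$ is at least $\Lambda$. Letting $\eta\downarrow0$ gives $\phi'(0+)\ge\Lambda$.

If $\Lambda<T/2$, it follows that $\phi(a)=\Lambda|a|$. If $\Lambda=T/2$, then $a=0$ is always optimal and $S=W$. In both cases $S=\psi_\Lambda(W)$ almost everywhere, so $\psi_\Lambda(W)/\Lambda=\psi_{\lambda_\varepsilon}(W)/\lambda_\varepsilon$. Evaluating at $W=\lambda_0$ gives $\max(\Lambda,\lambda_0)=\max(\lambda_\varepsilon,\lambda_0)$. For $T\ge3$ this is less than $T/2$, so $\Lambda<T/2$ and $\phi(a)=\Lambda|a|$.

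Conversely, these penalties have scores proportional to $\psi$, and both inequalities above are equalities. □

*Proof of Corollary 1.* Call $\lambda_0,\lambda_0+1,\dots,T/2$ the knots. The points $s_\pm$ in the proof of Lemma 1(c) can be held fixed while $\lambda$ moves between adjacent knots. So $R$, $S$, $Z_N$, $\xi_N$, $\Gamma$ and $\hat H_\lambda$ are affine in $\lambda$ there. Lemma 2 applies at each of the finitely many knots. Hence (A.2) and (A.3) hold uniformly on $[\lambda_0,T/2]$.

The pooled estimator corresponds to $\lambda=T/2$ and is $\sqrt n$-consistent for $(\beta,\theta)$ by (A.2). With probability tending to one, all $|\hat v_{it}-v_{it}|$ are therefore at most $n^{-1/3}$.

On that event, monotonicity places $\hat H_\lambda$ between the matrices obtained by using $v_i$ with shifts $h\mp n^{-1/3}$ inside the braces. Their means tend to $H$, and their entries have variance $O(1/(nh^2))\to0$. Also, $W(\hat v_i)=W(v_i)$ for all but a vanishing fraction of individuals, and $W$ takes finitely many values. Thus $\hat H_\lambda$ and $\hat\Omega_\lambda$ are consistent uniformly in $\lambda$. The asymptotic variance evaluated at $\hat\lambda$ therefore converges in probability to its minimum.

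The first $n$ terms of the sum in (A.3) contribute $o_p(1)$ uniformly in $\lambda$. Given $\hat\lambda$, the other terms are i.i.d., centered and uniformly bounded, so the Lindeberg theorem gives the normal limit. The minimum variance is at most the variance at $\max(\lambda_\varepsilon,\lambda_0)$, which Theorem 1(a) bounds by $c'V_\varepsilon c$. □

*Proof of Theorem 3.* We first prove the upper bound. Put $\Delta=\lambda_++\lambda_-$. By (3.2),

$$\mathbb E\psi(W_0)=0,\qquad\mathbb E[W_0\psi(W_0)]=\omega^2+m\Delta.$$

Lemma 2 applies to the process $Z_N^0$ built from the $u_i$. By (A.4), $D(X)\ge D_0=k(\omega^2+m\Delta)$. Put $\zeta_i=c'H^{-1}z_i$ and $\varsigma^2=\mathbb E\zeta_i^2$. By (A.5), $\varsigma\le1/D_0$.

Let $\mathcal C=\{i:v_i\ne u_i\}$, so that $\mathbb E|\mathcal C|\le r\sqrt N$. The difference $Z_N-Z_N^0$ is Lipschitz with constant of order $|\mathcal C|/\sqrt N=O_p(1)$. By (A.2) for $Z_N^0$ and convexity of $Z_N$, any minimizer $\hat h=(\hat h_\beta,\hat h_\theta)$ of $Z_N$ is $O_p(1)$. This bound and those below are uniform over (3.1).

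A move in the direction $e=(0,H^{-1}c)$ shifts each residual vector along $\mathbf 1$. By Lemma 1(c), $s\mapsto(Z_N-Z_N^0)(\hat h+se)$ is Lipschitz with constant

$$J_N=\Delta N^{-1/2}\sum_{i\in\mathcal C}|\zeta_i|.$$

By the Cauchy–Schwarz inequality, $\mathbb EJ_N\le\Delta r\varsigma$. Also $\text{Var}(J_N)=O(N^{-1/2})$.

Put $Y_N=N^{-1/2}\sum_i\zeta_iS(u_i)$, which converges in law to $\mathcal N(0,\varsigma^2\omega^2)$. For each fixed $s$,

$$0\le Z_N(\hat h+se)-Z_N(\hat h)\le s(c'\hat h_\theta-Y_N)+\tfrac12s^2c'H^{-1}c+|s|J_N+o_p(1).$$

Taking arbitrarily small $s$ of both signs gives $|c'\hat h_\theta-Y_N|\le\Delta r\varsigma+o_p(1)$. Hence

$$e_d(c'\hat\theta)\le\Phi\Big(-\frac{dD_0-\Delta r}\omega\Big)=\Phi(-kd\omega),$$

because $kdm=r$.

For the lower bound, take $f(u)=f_0e^{-k\rho_\tau(u)}$, which is a density with $\tau$-quantile zero. Let $p_0$ now denote its $T$-fold product. Fix $d_1>d$ and $0<m_1<r/(kd_1)$. Let $\psi_1$ and $\omega_1$ correspond to $m_1$ through (3.2).

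Take $\beta=0$ and $\theta_\pm=\pm d_1Q^{-1}c/\sqrt N$, and put $\nu=kd_1c'Q^{-1}z/\sqrt N$. Uniformly in $X$ and in $L^1(dy)$,

$$p_0(y-\mathbf 1z'\theta_\pm)=p_0(y)\{1\pm\nu W(y)\}+o(N^{-1/2}).$$

For large $N$, the functions $q_\pm=p_0\{1\pm\nu\psi_1(W)\}$ are densities. The total variation distance between $q_\pm$ and $p_0(\cdot-\mathbf 1z'\theta_\pm)$ is $|\nu|m_1+o(N^{-1/2})$. Since $Nm_1^2\,\mathbb E\nu^2=(kd_1m_1)^2<r^2$, a maximal coupling shows that $q_\pm$ satisfies (3.1) with parameter $\theta_\pm$.

A Taylor expansion shows that the sample log likelihood ratio of $q_+$ to $q_-$ is $2\sum_i\nu_i\psi_1(W(y_i))+o(1)$. Under $q_\pm$ it converges in law to $\mathcal N(\pm2\chi^2,4\chi^2)$, where $\chi=kd_1\omega_1$. By the Neyman–Pearson lemma, the larger error probability of any test is asymptotically at least $\Phi(-\chi)$.

Apply this to the test that selects $q_+$ when $\tilde\vartheta>0$. Each of its errors implies a one-sided estimation error of at least $d_1/\sqrt N$. Thus $e_d(\tilde\vartheta)\ge\Phi(-kd_1\omega_1)$. Letting $d_1\downarrow d$ and $m_1\uparrow m$ completes the proof. □

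*Proof of Theorem 4.* The likelihood ratio of $B_1$ to $B_0$ at $j$ is $\varrho^{j-j_0}$ for a real number $j_0$. At $L=U=j_0$, both expectations in (3.4) equal the total variation distance. The first decreases in $U$ and vanishes at $T$. The second increases in $L$ and vanishes at $0$. Hence $0<L<j_0<U<T$.

The pair $(\tau^*,\pi)$ exists because, as the randomized threshold moves from $NL$ to $NU$, one error probability falls continuously from one to zero and the other rises from zero to one.

Let $\Sigma(q)=\sum_i[K(y_i-q\mathbf 1)]_L^U$. By Lemma 1(c), the concentrated objective has right derivative $\Sigma(q)-NT\tau^*$ at $q$. Therefore

$$\Pr(\hat\theta\le q\mid y)=I\{\Sigma(q)>NT\tau^*\}+\pi I\{\Sigma(q)=NT\tau^*\}.$$

By (3.3) and independence, $\Sigma(\theta-d)$ is stochastically smaller than $\Sigma_0$, and $\Sigma(\theta+d)$ is stochastically larger than $\Sigma_1$. Both error probabilities are thus at most $\alpha_N$.

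For the lower bound, choose continuous laws $F_-$ on $(-2d,0)$ and $F_+$ on $(0,2d)$ with

$$F_-(-d)=\tau/\tau_1,\qquad F_+(d)=(\tau-\tau_0)/(1-\tau_0).$$

Put $F_j=\tau_jF_-+(1-\tau_j)F_+$. Outcomes drawn from $F_0$ satisfy (3.3) with $\theta=d$, and outcomes drawn from $F_1$ satisfy it with $\theta=-d$. With $K=K(y)$, define

$$dP_0=(1-\varepsilon)\max(1,\varrho^{K-U})\,dF_0^{\otimes T},\qquad dP_1=(1-\varepsilon)\max(1,\varrho^{L-K})\,dF_1^{\otimes T}.$$

By (3.4) these are probability laws, and they belong to the model. Since $dF_1^{\otimes T}/dF_0^{\otimes T}$ is proportional to $\varrho^K$, the sample likelihood ratio of $P_1$ to $P_0$ is proportional to $\varrho^{\Sigma(0)}$.

Under $P_j$, the statistic $\Sigma(0)$ has the law of $\Sigma_j$. So a likelihood ratio test has both error probabilities equal to $\alpha_N$, and by the Neyman–Pearson lemma no test makes both smaller. The test that selects $P_1$ when $\tilde\theta\le0$ has error probabilities $P_0(\tilde\theta\le\theta-d)$ and $P_1(\tilde\theta>\theta+d)$. One of them is therefore at least $\alpha_N$. □
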